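# Randomized Envelope Algorithms for the Quadratic Sensor Placement Problem: Smoothed and Approximation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensor placement problem is an NP-hard quadratic knapsack problem with fixed charges, whose continuous relaxation is solvable in linear time. We show that, once the fixed charges are perturbed, the mixed-integer problem is almost as cheap as its relaxation. Let the positive quadratic coefficients be arbitrary, and let the charges be independent with densities on $[0,1]$ bounded by $\phi$. We give a randomized algorithm that returns an exact optimum with probability at least $1-1/n$ in expected time $\tilde O(n+(n\phi)^{43/48})$. For arbitrary nonnegative charges, we obtain a randomized $(1+\varepsilon)$-approximation in expected time $\tilde O(n+\varepsilon^{-43/48})$, which is sublinear in $1/\varepsilon$. Both results rest on a subquadratic method for merging lower envelopes of parabolas. The exponent of $1/\varepsilon$ cannot fall below $1/2$ under the randomized Strong Exponential Time Hypothesis.

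## 1 Introduction

We study the mixed-integer program

$$
\min\ \sum_{i=1}^n p_iz_i^2+\sum_{i=1}^n q_iy_i\quad\text{s.t.}\quad \sum_{i=1}^n z_i=1,\quad 0\le z_i\le y_i,\quad y_i\in\{0,1\},\tag{SP}
$$

where $p\in\mathbb R^n_{++}$ and $q\in\mathbb R^n_+$. Its optimal value is denoted by $\mathrm{OPT}$. Running times count arithmetic operations, square roots, comparisons and roundings. The notation $\tilde O$ hides polylogarithmic factors in the parameters.

### 1.1 Applications

**Sensor placement.** A unit segment must be monitored. Installing sensor $i$ costs $q_i$, and letting it cover a length $z_i$ costs $p_iz_i^2$ [2].

**Demand allocation.** A demand is divided among resources with activation costs and linear latencies. Minimizing the activation cost plus the total latency again gives (SP) [3].

### 1.2 Related Work

Agnetis, Grande and Pacifici [3] proved NP-hardness and designed a branch-and-bound method. Frangioni et al. [14] treated (SP) by projected perspective reformulations. Liu, Xie and Yang [15], whose paper is our starting point, solved its continuous relaxation by dynamic-threshold algorithms and observed linear scaling up to $n=10^7$.

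To our knowledge, the best guarantees for (SP) itself come from general knapsack methods. An optimum is Pareto optimal for two linear criteria. If the charges are independent with densities on $[0,1]$ bounded by $\phi$, the Pareto set can be enumerated in expected time $O(n^3\phi)$ [4]. Near-linear expected time is known for ordinary knapsack when both weights and profits are uniformly random [5].

Knapsack can be approximated in time $\tilde O(n+\varepsilon^{-2})$ [10, 16], and in time $\tilde O(n+\varepsilon^{-7/4})$ if the capacity may be exceeded by a factor $1+\varepsilon$ [11]. Any such subroutine solves Subset Sum with a target of order $1/\varepsilon$. Under the Strong Exponential Time Hypothesis (SETH), its exponent therefore cannot be less than one [1]. Two questions arise:

- Can (SP) be solved exactly in about the time of its relaxation, under a mild assumption on the data?
- Can the quadratic costs be exploited to approximate (SP) faster than any knapsack subroutine allows?

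We use several known ideas. Section 3.1 adapts the random-prime method of Chi, Duan, Xie and Zhang [12] for bounded monotone $(\min,+)$-convolution, which was applied to approximate knapsack in [8]. Section 4 uses Bringmann's two-level color coding [7], and Section 5 restricts partial sums after a random partition, as in [9]. Isolation with increasing precision comes from Beier and Vöcking [6]. Grids of mesh $\sqrt\varepsilon$ are classical in convex approximation [13].

### 1.3 Our Contributions

(i) For arbitrary $p>0$ and independent charges with densities on $[0,1]$ bounded by $\phi$, we solve (SP) exactly in expected time $\tilde O(n+(n\phi)^{43/48})$ (Theorem 3). This is optimal up to logarithmic factors when $\phi\le n^{5/43}$. The algorithm need not know $\phi$, and on every input it errs with probability at most $1/n$.

(ii) For all $p>0$ and $q\ge0$, we compute a $(1+\varepsilon)$-approximation with probability at least $1-1/n$ in expected time $\tilde O(n+\varepsilon^{-43/48})$ (Theorem 2).

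(iii) Under randomized SETH, the exponent in (ii) is at least $1/2$. An exponent below $3/4$ would improve on the bound of [12] for verifying a bounded-difference $(\min,+)$-convolution (Theorem 4). We do not determine the optimal exponent.

### 1.4 Organization of the Paper

Section 2 replaces the objective by a parabola. Section 3 develops the merging operation. Section 4 builds a tree algorithm from it and derives the approximation scheme. Section 5 gives the exact algorithm, Section 6 the lower bounds, and Section 7 concludes.

## 2 Basic Properties of Problem (SP)

Put $w_i=1/p_i$, and write $w(S)=\sum_{i\in S}w_i$, with the same convention for other vectors. If $S$ is the set of installed sensors, the Cauchy–Schwarz inequality shows that $z_i=w_i/w(S)$, $i\in S$, is optimal. Thus (SP) asks for a minimizer of

$$F(S)=q(S)+\frac1{w(S)},\qquad F(\emptyset)=+\infty .$$

**Lemma 1.** *Let $S^*$ be a nonempty set, $W=w(S^*)$, $V\ge F(S^*)$ and $\lambda^2W^2\ge8V$. Define*

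$$\Phi(S)=q(S)+\frac1W-\frac{w(S)-W}{W^2}+\lambda^2(w(S)-W)^2 .$$

*Then $\Phi(S^*)=F(S^*)$, and every $S$ with $\Phi(S)\le2V$ satisfies*

$$F(S)+\tfrac12\lambda^2(w(S)-W)^2\le\Phi(S).$$

*Proof.* If $w(S)<W/2$, then $\Phi(S)>\lambda^2W^2/4\ge2V$. Hence $w(S)\ge W/2$. With $\Delta=w(S)-W$ we have

$$\frac1{w(S)}=\frac1W-\frac\Delta{W^2}+\frac{\Delta^2}{W^2w(S)},$$

and $1/(W^2w(S))\le2/W^3\le2V/W^2\le\lambda^2/2$. ∎

Up to a constant, $\Phi(S)=q(S)+(\lambda w(S)-x)^2$ for some real $x$. The algorithms do not know $x$, so they treat all values at once.

Next, let $y^\circ$ minimize $q^\top y+1/(w^\top y)$ over $[0,1]^n$. Scanning the items by increasing $q_i/w_i$ gives such a minimizer with at most one fractional coordinate. Set

$$W_0=w^\top y^\circ,\qquad r_i=q_i-w_i/W_0^2,\qquad S_0=\{i:y_i^\circ>0\}.$$

**Lemma 2.** *Let $q\in[0,1]^n$ and let $S^*$ be optimal. Then $\mathrm{OPT}\le2/W_0+\min\{W_0,1\}$. If $W_0\le1/4$, the set $T=S^*\triangle S_0$ satisfies*

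$$w(S^*)\ge\frac{W_0}2,\quad |w(S^*)-w(S_0)|\le3W_0^2,\quad\sum_{i\in T}|r_i|\le1,\quad\sum_{i\in T}w_i^2\le6W_0^3 .$$

*Proof.* By optimality, $r_i\le0$ if $y_i^\circ>0$, and $r_i\ge0$ if $y_i^\circ<1$. In particular, the relaxed optimum $F^\circ$ is at most $2/W_0$. For a nonempty set $S$ with indicator vector $y$,

$$F(S)-F^\circ=\sum_ir_i(y_i-y_i^\circ)+\frac{(w(S)-W_0)^2}{w(S)W_0^2},\tag{1}$$

and every term on the right is nonnegative. A fractional item has $r_i=0$, so its weight is at most $W_0^2$. Hence $0\le w(S_0)-W_0\le W_0^2$, and (1) gives $F(S_0)-F^\circ\le\min\{W_0,1\}$.

Now let $W_0\le1/4$ and apply (1) to $S^*$. We get $\sum_T|r_i|\le1$ and $(u-1)^2\le uW_0^2$, where $u=w(S^*)/W_0$. Thus $u\le2$ and $|u-1|\le\frac32W_0$, which gives the first two inequalities. Finally, $w_i=(q_i-r_i)W_0^2\le2W_0^2$ on $T$, and $w(T)\le w(S^*)+w(S_0)\le3W_0$. ∎

## 3 Merging Envelopes

A *list* $P$ is a finite collection of points $(a,c)$, where $a$ is the weight and $c$ is the cost. Its *envelope* is

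$$e_P(x)=\min_{(a,c)\in P}\ c+(a-x)^2 .$$

A sublist $P'$ is a *$\gamma$-cover* of $P$ if $e_{P'}(x)\le e_P(x)+\gamma$ for all $x\in\mathbb R$. We write $P+Q$ for the list of pairwise sums.

We shall use the following *chord bound*. Suppose $(a,c)$ lies on or above a segment whose endpoints have weights $u\le a\le v$. Then, for each $x$, one endpoint has value at most $c+(a-x)^2+(v-u)^2/4$. To see this, average the two endpoint values with the coefficients that produce $a$.

**Theorem 1.** *Let the weights in $P$ and $Q$ lie in $[-\rho,\rho]$, and put $M=(1+\rho/\sqrt\gamma)^{19/12}$. A $\gamma$-cover of $P+Q$ with at most $|P|+|Q|+O(M)$ points can be computed, without error, in expected time $\tilde O(|P|+|Q|+M)$. Each point is returned with its two summands.*

### 3.1 A Structured Convolution

Let $N\ge4096$ be a power of $64$, and put

$$\kappa=N^{1/6},\qquad\omega(d)=10(\kappa d+d^2).$$

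A *$d$-block* is an interval $[id,(i+1)d)$ with $i\in\mathbb Z$. An integer-valued function $f$ on a set of integers is *tame* if its domain has diameter $O(N)$ and $|f(y)-f(y')|=O(\omega(|y-y'|))$. The implied constants are absolute.

In this subsection, $f$ and $g$ are tame, and their domains $Y$ and $Z$ each meet at most $s$ of the $\kappa$-blocks. After adding constants, we may assume that their values lie in $[0,O(N^2)]$.

**Lemma 3.** *Let $s\ge N^{1/4}$, and let $t$ be tame with domain $X$. In expected time $\tilde O(sN^{3/4})$ we can find, for each $\xi\in X$, a pair $(y,z)\in Y\times Z$ with $y+z=\xi$ and $f(y)+g(z)=t(\xi)$, or determine that there is none.*

*Proof.* We may assume $|t|=O(N^2)$. Choose a uniformly random prime $\pi\in[R,2R]$, where $R=\lceil2sN^{-1/4}\rceil$. A fixed nonzero integer of magnitude $O(N^2)$ is divisible by $\pi$ with probability $\tilde O(1/R)$. Call $(y,z)$ *false* if $y+z\in X$ and $f(y)+g(z)-t(y+z)$ is a nonzero multiple of $\pi$.

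We first list the false pairs. For $d=N,N/2,\dots,1$, consider triples $(I,J,K)$ of $d$-blocks that meet $Y$, $Z$ and $X$ respectively, with $(I+J)\cap K\ne\emptyset$. Fix a representative in each block. Over one triple, the expression $f(y)+g(z)-t(\xi)$ differs from its value at the representatives by $O(\omega(d))$. Keep the triple if the resulting interval contains a nonzero multiple of $\pi$, and refine only the triples kept. There are $O(1)$ initial triples, each triple has at most eight children, and every false pair survives to the end.

A given triple is kept with probability $\tilde O(\omega(d)/R)$. For $d\le\kappa$ there are $O((s\kappa/d)^2)$ triples, so the expected number kept is

$$\tilde O(s^2\kappa^3/R)=\tilde O(sN^{3/4}).$$

For $d>\kappa$ there are $O(\min\{s,N/d\}^2)$ triples, so the expected number kept is

$$\tilde O(\min\{s^2,N^2/R\})=\tilde O(\min\{s^2,N^{9/4}/s\})=\tilde O(sN^{3/4}).$$

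Now take any $Y'\subseteq Y$. Multiply the two bivariate polynomials with exponent vectors $(y,f(y)\bmod\pi)$, $y\in Y'$, and $(z,g(z)\bmod\pi)$, $z\in Z$. By the fast Fourier transform this takes time $\tilde O(NR)=\tilde O(sN^{3/4})$. After subtracting the false pairs, we know for each $\xi$ the number of solutions with $y\in Y'$. A second product, with coefficients $y$, gives the sum of their $y$-coordinates. This identifies the solution whenever it is unique.

The choice $Y'=Y$ shows which $\xi$ have a solution. Then sample $Y'$ at each of the rates $1,\frac12,\frac14,\dots,\Theta(1/N)$. For each such $\xi$, some rate leaves exactly one solution with constant probability. An expected $O(\log N)$ repetitions resolve all $\xi$. ∎

Let $h(\xi)=\min\{f(y)+g(z):y+z=\xi\}$ for $\xi\in Y+Z$. Call $\xi$ *regular* if $h(\xi)\le h(\xi')+\omega(|\xi-\xi'|)$ for all $\xi'\in Y+Z$.

**Lemma 4.** *In expected time $\tilde O(sN^{3/4})$ we can produce $O(sN^{3/4})$ pairs that include a minimizing pair for every regular $\xi$.*

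*Proof.* If $s<N^{1/4}$, return all pairs. There are at most $(s\kappa)^2\le sN^{3/4}$ of them.

Otherwise let $h_j$ be the convolution defined like $h$ from the tame functions $\lfloor f/2^j\rfloor$ and $\lfloor g/2^j\rfloor$. Then

$$h/2^j-2<h_j\le h/2^j,\qquad2h_{j+1}\le h_j\le2h_{j+1}+2 .$$

We maintain a set $X_j$ that contains all regular points, and on which $h_j$ is known and tame. For some $j=O(\log N)$ we have $h_j=0$, and we start there with $X_j=Y+Z$.

Given $X_{j+1}$, apply Lemma 3 with $t=2h_{j+1}+e$ for $e=0,1,2$. This determines $h_j$ on $X_{j+1}$, together with minimizing pairs. Obtain $X_j$ by deleting every $\xi$ for which

$$h_j(\xi)>h_j(\xi')+\omega(|\xi-\xi'|)+2\quad\text{for some }\xi'\in X_{j+1}.$$

No regular point is deleted, and $h_j$ is tame on $X_j$. The test is a $(\min,+)$-convolution with a convex sequence, so it takes time $\tilde O(N)$. At $j=0$ we return $O(N)=O(sN^{3/4})$ pairs. ∎

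### 3.2 Proof of Theorem 1

Divide the weights by $\sqrt{\gamma/8}$ and the costs by $\gamma/8$. The permitted error becomes $8$, and the weights lie in $[-N,N]$ for some $N=O(1+\rho/\sqrt\gamma)$ as in Section 3.1.

**Construction.** Compute the lower convex hull of $P+Q$ by merging the edge sequences of the two lower hulls. Output its at most $|P|+|Q|$ vertices. For integers $y$ and $z$, define

$$A(y)=\min_{(a,c)\in P}c+4(a-y)^2,\qquad B(z)=\min_{(a,c)\in Q}c+4(a-z)^2 .$$

Fix minimizers and denote their weights by $\alpha(y)$ and $\beta(z)$. Both functions are nondecreasing. Evaluating the minimizer for $y$ at $y'$ gives

$$A(y')\le A(y)+8(y-\alpha(y))(y'-y)+4(y'-y)^2,\tag{2}$$

and the same holds for $B$. For $m\in\mathbb Z$, put

$$Y_m=\{y:|y-\alpha(y)-m\kappa|\le\kappa\},\qquad f_m(y)=\lfloor A(y)-8m\kappa y\rfloor .$$

Define $Z_m$ and $g_m$ likewise from $B$. By (2), $f_m$ is tame on $Y_m$ and $g_m$ is tame on $Z_m$.

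Call $m$ *relevant* if some hull edge, with slope $\theta$ and weight interval $[u,v]$ of length greater than one, satisfies

$$|m\kappa-\theta/8|\le(v-u)/4+\kappa .$$

The edge lengths sum to at most $4N$, so $O(N)$ indices are relevant. For each relevant $m$, apply Lemma 4 to $f_m$ and $g_m$. For each returned pair $(y,z)$, output the sum of the two minimizers.

**Correctness.** Fix $x$, and let $(a,c)=(a_1,c_1)+(a_2,c_2)$ attain $e_{P+Q}(x)$. We may assume that the hull has an edge. Take one whose interval $[u,v]$ contains $a$, and let $\theta$ be its slope. If $v-u\le1$, the chord bound applies. If $x-\theta/2\notin[u,v]$, the objective is monotone along the edge, so an endpoint is optimal.

In the remaining case, put $\sigma=(x-a)/4$. The integer $m$ nearest to $\sigma/\kappa$ is relevant. Choose integers

$$y=a_1+\sigma+\delta_1,\qquad z=a_2+\sigma+\delta_2,\qquad|\delta_1|,|\delta_2|\le\tfrac12 .$$

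By optimality, every $(a_1+t,c')\in P$ has $c'-c_1\ge8\sigma t-t^2$. In the definition of $A(y)$, its value therefore exceeds that of $(a_1,c_1)$ by at least $3t^2-8\delta_1t$. Hence $|\alpha(y)-a_1|\le4/3$ and $|y-\alpha(y)-\sigma|\le2\le\kappa/2$. Thus $y\in Y_m$, and similarly $z\in Z_m$.

Put $\xi=y+z$ and $\Psi=c+2(a-\xi)^2$. Then

$$A(y)+B(z)\le\Psi+2(\delta_1-\delta_2)^2\le\Psi+2.\tag{3}$$

Consider any integers with $y'+z'=\xi$. Let $(a+t,c')$ be the sum of their minimizers, and let $G=c'+(a+t-x)^2-e_{P+Q}(x)\ge0$ be its excess at $x$. Then

$$A(y')+B(z')\ge c'+2(a+t-\xi)^2=\Psi+G+t^2-4(\delta_1+\delta_2)t\ge\Psi+G-4.\tag{4}$$

We claim that $\xi$ is regular. Take $(y',z'')\in Y_m\times Z_m$ with $d=|\xi-y'-z''|\ge1$. By (3) and (4), $A(y)+B(z)\le A(y')+B(\xi-y')+6$. Bounding $B(\xi-y')$ by (2) at $z''$ and rounding, we obtain

$$f_m(y)+g_m(z)\le f_m(y')+g_m(z'')+8\kappa d+4d^2+8 .$$

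The last three terms sum to at most $\omega(d)$, which proves the claim.

Lemma 4 therefore returns a pair with $y'+z'=\xi$ and $A(y')+B(z')\le A(y)+B(z)+2$. By (3) and (4), the corresponding output point has $G\le8$.

**Complexity.** Put $\tau_i=i-\alpha(i\kappa)/\kappa$. The numbers $\tau_i+1-\tau_{i+1}$ are nonnegative and sum to at most $2N/\kappa$. Let $\chi_m$ be the projection onto $[m-3,m+3]$, and define the nonnegative quantities

$$\mathrm{up}_i=\chi_m(\tau_i+1)-\chi_m(\tau_i),\qquad\mathrm{down}_i=\chi_m(\tau_i+1)-\chi_m(\tau_{i+1}),\qquad D_m=\sum_i\mathrm{down}_i .$$

Telescoping gives $\sum_i\mathrm{up}_i\le6+D_m$. Also $\sum_mD_m\le12N/\kappa$.

If the $i$-th $\kappa$-block meets $Y_m$, then $\tau_i\ge m-2$ and $\tau_{i+1}\le m+2$. So either $\tau_i\le m+2$ and $\mathrm{up}_i=1$, or $\tau_i>m+2$ and $\mathrm{down}_i\ge1$. Thus $Y_m$ meets at most $6+2D_m$ blocks. The same argument applies to $Z_m$.

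Let $s_m$ be the sum of the two block counts. When $s_m\le24$, we return all $O(\kappa^2)$ pairs, at a total cost of $O(N^{4/3})$. The other values $s_m$ sum to $O(N/\kappa)=O(N^{5/6})$. For them, Lemma 4 takes expected time $\tilde O(N^{19/12})$ and returns $O(N^{19/12})$ pairs.

It remains to list the sets $Y_m$ and $Z_m$. The lower envelope defining $A$ is computed in time $\tilde O(|P|)$. It assigns to each point an interval of integers, on which $y-\alpha(y)$ increases in unit steps. A binary search among the relevant indices, one for each interval, lists all $Y_m$ in time $\tilde O(|P|+N\kappa)$. The sets $Z_m$ are listed in the same way. ∎

## 4 The Envelope-Tree Algorithm

### 4.1 Description and Analysis

Each item $i$ now has a real weight $a_i$ and a real cost $c_i$. A set $T$ is represented by the point $(a(T),c(T))$, with pointers from which $T$ can be recovered. A *merge* is an application of Theorem 1 to two lists drawn from disjoint collections of items. The union of these collections is the *ground set* of the merge.

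**Algorithm 1: Envelope-Tree Algorithm (ETA)**

*Input:* items with levels in $\{0,\dots,H\}$, an integer $L\ge60$, tolerances $\gamma_l$, radii $R_l\in(0,\infty]$, and a protected set $T_0$.

1. Take a complete binary tree with levels $0$ (the root) to $H$. Assign each item independently to a uniformly random node of its level.
2. At each node, perform $L$ independent trials. In a trial, distribute the items of the node uniformly at random among $L^2$ groups. Each group gives the list consisting of $\emptyset$ and its singletons. Merge these lists one after another. Take the union of the results over all trials.
3. Working upward, merge the list of each node with the lists of its two children. At level $l$, then delete the sets with $|a(T)|>R_l$.
4. Return the list of the root.

Merges at level $l$ use tolerance $\gamma_l$. A merge with ground set $G$ also retains $T_0\cap G$ if that set is among the sums.

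Suppose that the weights entering merges at level $l$ are bounded in absolute value by $\rho_l$. Then the expected running time is

$$\tilde O\Big(n+\sum_{l=0}^H2^l\big(1+\rho_l/\sqrt{\gamma_l}\big)^{19/12}\Big),\tag{5}$$

up to a factor polynomial in $H$ and $L$. Indeed, list sizes add in Theorem 1. A list is therefore no longer than the total size of the group lists in its subtree plus the terms $O(M)$ of the merges there. Each node performs $O(L^3)$ merges and lies in at most $H+1$ subtrees.

Call $T$ *separated* if, at each node, some trial puts the items of $T$ into distinct groups. Suppose $T$ has at most $11\cdot2^l$ items of each level $l$. A node receives more than $L$ of them with probability at most $11^L/L!\le2^{-L}$. If it receives at most $L$, each trial succeeds with probability at least $1/2$. Hence

$$\Pr[T\text{ is not separated}]\le2^{H+2-L}.\tag{6}$$

**Lemma 5.** *Let $T$ be separated, fix $x\in\mathbb R$, and put $\Phi(T')=c(T')+(a(T')-x)^2$. Consider the merges of Step 3 and those of one successful trial at each node. Let $\Gamma$ be the total tolerance of those whose ground set meets $T\triangle T_0$. Assume that all radii are infinite, or that for some $D$ the following hold.*

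*(a) Every $T'$ with at most $L^2$ items at each node and $\Phi(T')\le\Phi(T)+\Gamma$ satisfies $|a(T')-a(T)|\le D$.*

*(b) For each node of level $l$, the items of $T$ in its subtree have total weight at most $R_l-2D$ in absolute value.*

*Then the root list contains a set $T'$ with at most $L^2$ items at each node and $\Phi(T')\le\Phi(T)+\Gamma$. If, moreover, every set other than $T$ has value greater than $\Phi(T)+\max_l\gamma_l$, the root list contains $T$.*

*Proof.* Follow these merges in postorder while updating a set $T'$, initially equal to $T$. When a merge with ground set $G$ is reached, $T'\cap G$ is among its sums, by induction.

If $G$ misses $T\triangle T_0$, nothing inside $G$ has been changed. Then $T'\cap G=T_0\cap G$, and this set is retained. Otherwise apply the cover property at the query $x-a(T'\setminus G)$, and replace $T'\cap G$ by a retained set. This increases $\Phi(T')$ by at most the tolerance. So $\Phi(T')\le\Phi(T)+\Gamma$ throughout, and $T'$ always has at most $L^2$ items at each node.

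The merges within one subtree are consecutive. The change of weight within that subtree is thus the difference of two values of $a(T')$, and by (a) it is at most $2D$. By (b), the part of $T'$ in the subtree survives the deletion in Step 3.

Under the final hypothesis, no replacement can change $T$. ∎

### 4.2 Approximation in the Worst Case

**Theorem 2.** *For $p>0$, $q\ge0$ and $0<\varepsilon<1$, a $(1+\varepsilon)$-approximate solution of (SP) can be found with probability at least $1-1/n$ in expected time $\tilde O(n+\varepsilon^{-43/48})$.*

*Proof.* It suffices to achieve the ratio $(1+\varepsilon)^2$. We evaluate all singletons, and every set returned below.

**Normalization.** The best singleton has value between $\mathrm{OPT}$ and $n\,\mathrm{OPT}$, as the heaviest item of an optimal set shows. Put $W_1=1/(\varepsilon\,\mathrm{OPT})$. An optimal set of weight greater than $2W_1$ contains either an item of weight at least $W_1$ or a subset with weight in $[W_1,2W_1]$. Each of these is $(1+\varepsilon)$-approximate.

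So either a singleton suffices, or some $(1+\varepsilon)$-approximate set $S^*$ has weight $W\in[1/(2\,\mathrm{OPT}),2W_1]$. By trying $O(\log^2(2n/\varepsilon))$ pairs, we may assume that we know $V\in[F(S^*),2F(S^*)]$ and $\hat W\in[W,2W]$. Put

$$a_i=w_i/\hat W,\qquad c_i=q_i/(32V).$$

Lemma 1 applies with $\lambda^2=32V/\hat W^2$, and $\Phi(S)/(32V)=c(S)+(a(S)-x)^2+\text{const}$ for some $x$. It suffices to list a set for which this expression exceeds its value at $S^*$ by at most $\varepsilon/64$.

**Small items.** Let $H=\lceil\log_2(16/\sqrt\varepsilon)\rceil$, and call an item small if $a_i\le2^{-H-1}$. Sort the small items by $c_i/a_i$, and let $P$ be the list of prefixes of weight at most $2$. The small part of $S^*$ lies on or above the segment joining two consecutive prefixes. By the chord bound, it can be replaced by one of them at a loss of at most $\varepsilon/256$.

**Other items.** Discard the items with $a_i>1$. Give level $l\le H$ to those with $2^{-l-1}<a_i\le2^{-l}$. The set $S^*$ has at most $2^{l+1}$ items of level $l$. Run ETA with $T_0=\emptyset$, infinite radii,

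$$L=H+\lceil\log_2n\rceil+60,\qquad\gamma_l=\frac{\varepsilon\,2^{-l}}{256(H+1)(L^2+2)} .$$

Apply (6) and Lemma 5, with the query shifted by the weight of the chosen prefix. With probability at least $1-1/n$, the further loss is at most $\varepsilon/256$. Finally, merge the root list with $P$ at tolerance $\varepsilon/256$. The total loss is less than $\varepsilon/64$.

**Complexity.** Weights at level $l$ are at most $(H+1)L^22^{-l}$. The term of level $l$ in (5) is therefore

$$\tilde O\big(2^l(2^{-l/2}\varepsilon^{-1/2})^{19/12}\big)=\tilde O\big(2^{5l/24}\varepsilon^{-19/24}\big).$$

Since $2^l=O(\varepsilon^{-1/2})$, this is $\tilde O(\varepsilon^{-43/48})$. The final merge also takes time $\tilde O(n+\varepsilon^{-43/48})$. ∎

## 5 Exact Solution under Perturbed Charges

**Theorem 3.** *There is a randomized algorithm that, for every $p>0$ and $q\in[0,1]^n$, returns an optimal solution of (SP) with probability at least $1-1/n$. If $p$ is fixed and the $q_i$ are independent with densities on $[0,1]$ bounded by $\phi$, its expected running time is $\tilde O(n+(n\phi)^{43/48})$.*

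Theorem 2 alone does not give this bound. The optimal value may be of order $n$ and the gap to the second-best value of order $1/n$, which would require $\varepsilon\approx n^{-2}$. We work instead with deviations from the relaxation, whose weights have bounded Euclidean norm after scaling.

### 5.1 Two Probability Estimates

**Lemma 6.** *Under the distributional assumption of Theorem 3, the following hold for all $\theta,\eta>0$.*

*(a) The expected number of indices with $y_i^\circ\in\{0,1\}$ and $|r_i|\le\theta$ is at most $4n\phi\theta$.*

*(b) With probability at least $1-4n\phi\eta(1+\log_2n)$, an optimal set $S^*$ satisfies $F(S)>F(S^*)+\eta|S\triangle S^*|$ for all $S\ne S^*$.*

*Proof.* (a) If $y_i^\circ=e\in\{0,1\}$, then $y^\circ$ also solves the relaxation with $y_i$ fixed at $e$. The optimal total weight of that problem is unique by strict convexity, and it does not depend on $q_i$. Given the other charges, the event thus confines $q_i$ to two intervals of length $2\theta$.

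(b) Let $\Delta_i$ be the absolute difference between the best values with and without item $i$. Given the other charges, $\Delta_i=|q_i-\text{const}|$, so $\Pr[\Delta_i\le t]\le2\phi t$. A violating set with $2^j\le|S\triangle S^*|<2^{j+1}$ forces at least $2^j$ indices to have $\Delta_i\le2^{j+1}\eta$. By Markov's inequality, this has probability at most $4n\phi\eta$. Now sum over $j$. ∎

### 5.2 The Algorithm

The algorithm runs in rounds $H=H_0,H_0+1,\dots$, with parameters

$$L=6H,\qquad\gamma_l=\gamma=4^{-H},\qquad\eta=2L^2\gamma,\qquad E=2^{H+3}L^2\eta,$$

$$R_l=24(L+2)2^{-l/2}+2\sqrt{2E}.$$

Take $H_0=\lceil\frac12\log_2n\rceil+C$, where $C\ge10$ is an absolute constant large enough that $E\le1$ in every round.

An *encoding* consists of a base set $S_b$ and a scale $\lambda$. A set $T$ stands for the solution $S_b\triangle T$. The items are $(a_i,c_i)=\pm(\lambda w_i,q_i)$, with the minus sign for $i\in S_b$. Items with $|a_i|>24$ are discarded. Every other item receives the largest level $l\le H$ with $|a_i|\le24\cdot2^{-l/2}$. We use the following encodings.

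- If $W_0\le1/4$, use only $S_b=S_0$ and $\lambda^2=96/W_0^3$. Put $V=3/W_0$ and $\bar r=r$.
- If $W_0>1/4$, use $S_b=\emptyset$ and each of the $O(H)$ powers of two $\lambda\in[\eta/n,200]$. Put $V=9$ and $\bar r=q$.

In both cases $V\ge\max\{\mathrm{OPT},1\}$, by Lemma 2.

**Algorithm 2: Round $H$**

1. *Screening.* If $\min_iq_i\le\eta$, or if more than $2^H+1$ items have $|\bar r_i|\le2^{-H}$, go to the next round.
2. *Search.* Run ETA on every encoding with $T_0=\emptyset$. Let $S$ minimize $F$ among the listed solutions and the singletons.
3. *Verification.* Run ETA on every encoding with $T_0=S_b\triangle S$, after raising $c_i$ by $\eta$ for $i\in T_0$ and lowering it by $\eta$ otherwise. If no listed solution $S'$ satisfies
$$F(S')-\eta|S'\triangle S|<F(S),\tag{7}$$
return $S$. Otherwise go to the next round.

Up to a constant, the cost change in Step 3 subtracts $\eta|S'\triangle S|$. The left side of (7) can therefore be evaluated from the stored point. If round $H_0+n$ is reached, we enumerate all subsets instead.

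### 5.3 Proof of Theorem 3

If a singleton is optimal, Step 2 finds an optimum. Otherwise fix an optimal set $S^*$, put $W=w(S^*)$, and consider a round that passes the screening.

**A suitable encoding exists.** We claim that for some encoding, with $T=S_b\triangle S^*$,

$$\lambda^2W^2\ge8V,\qquad|a(T)|\le24,\qquad\sum_{i\in T}a_i^2\le24^2,\qquad\sum_{i\in T}|\bar r_i|\le9.\tag{8}$$

For $W_0\le1/4$ this follows from Lemma 2. For $W_0>1/4$ we have $q(S^*)\le9$ and $W\ge1/9$. Comparing $S^*$ with its heaviest singleton gives $\eta<n/W$. Hence some admissible $\lambda$ has $9\le\lambda W\le18$, and (8) follows. Fix this encoding.

**The set $T$ is well distributed.** By (8), no item of $T$ is discarded, and for $l\le H$ fewer than $2^l$ of its items have level less than $l$. The screening and (8) give $|T|\le2^H+1+9\cdot2^H\le11\cdot2^H$. Thus (6) applies.

Fix a node of level $l$, and put $b=24\cdot2^{-l/2}$. Each item of $T$ of level at least $l$ falls into its subtree independently with probability $2^{-l}$, and has $|a_i|\le b$. By the Cauchy–Schwarz inequality, the items of smaller level have total absolute weight at most $24\cdot2^{l/2}$. So the weight of $T$ in the subtree has mean at most $2b$ in absolute value, and variance at most $b^2$. By Bernstein's inequality, its absolute value exceeds $(L+2)b$ with probability at most $2e^{-L}$.

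Except with probability $8^{-H}$, in both runs $T$ is separated and condition (b) of Lemma 5 holds with $D=\sqrt{2E}$. Call such a round *good*.

**The total weight stays close.** Let $\Phi$ be the function of Lemma 1, regarded as a function of the encoded set. Up to constants, the search uses $\Phi$ and the verification uses $\Phi(T')-\eta|T'\triangle T_0|$.

Among the merges considered in Lemma 5, each item lies in the ground sets of at most $L^2+2(H+1)\le2L^2$. Each node has at most $2L^2$ such merges. Therefore

$$\Gamma\le\eta|T\triangle T_0|\qquad\text{and}\qquad\Gamma\le2^{H+1}\eta.\tag{9}$$

In either run, a set $T'$ as in condition (a) has $|T'\triangle T|\le2^{H+2}L^2$. Consequently

$$\Phi(T')\le\mathrm{OPT}+\Gamma+\eta|T'\triangle T|\le\mathrm{OPT}+E\le2V .$$

Since $F\ge\mathrm{OPT}$, Lemma 1 gives $\frac12(a(T')-a(T))^2\le E$, which is condition (a). It also gives $F(S_b\triangle T')\le\Phi(T')$.

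**Correctness.** In a good round, Lemma 5 and (9) show that the verification lists a solution $S'$ with

$$F(S')-\eta|S'\triangle S|\le\mathrm{OPT}-\eta|T\triangle T_0|+\Gamma\le\mathrm{OPT}.$$

If $S$ is not optimal, then (7) holds and $S$ is rejected. On every input, the error probability is thus at most $\sum_{H\ge H_0}8^{-H}\le1/n$.

**Running time.** By Lemma 6(a), the density bound and Markov's inequality, the screening fails with probability $O(n\phi\eta)$. Suppose that it succeeds and that the event of Lemma 6(b) occurs. If the optimum is not a singleton, suppose also that the round is good. By Lemma 1, every $T'\ne T$ then has $\Phi(T')>\Phi(T)+\gamma$, so Lemma 5 puts $T$ in the root list. In either case the search finds $S^*$, and no set satisfies (7).

The algorithm therefore continues past round $H$ with probability $O(H^3n\phi\,4^{-H})$.

Weights at level $l$ are $O(L^22^{-l/2})$. By (5), on every input the expected cost of round $H$ is at most

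$$H^{O(1)}\Big(n+\sum_{l\le H}2^l\big(2^{H-l/2}\big)^{19/12}\Big)\le H^{O(1)}\big(n+4^{43H/48}\big).$$

This bound also covers the final enumeration. The total expected time is at most

$$\sum_{H\ge H_0}H^{O(1)}\min\{1,n\phi\,4^{-H}\}\big(n+4^{43H/48}\big).$$

Because $43/48<1$, the terms decay geometrically, up to powers of $H$, once $4^H>n\phi$. The sum is $\tilde O(n+(n\phi)^{43/48})$. ∎

## 6 Lower Bounds

**Theorem 4.** *Suppose that (SP) admits a randomized $(1+\varepsilon)$-approximation in time $\tilde O(n+\varepsilon^{-\nu})$.*

*(a) Under SETH for randomized algorithms, $\nu\ge1/2$.*

*(b) Let $A_0,\dots,A_m$, $B_0,\dots,B_m$ and $C_0,\dots,C_{2m}$ be integer sequences whose consecutive entries differ by at most one. Then one can decide in randomized time $\tilde O(m+m^{2\nu})$ whether $A_i+B_j\ge C_{i+j}$ for all $i,j$.*

The algorithm of [12] solves the problem in (b) in time $\tilde O(m^{3/2})$, so $\nu<3/4$ would improve on it.

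*Proof.* (a) Given positive integers $u_i$ and a target $K$, set $w_i=q_i=u_i/K$. With $W=w(S)$ we have $F(S)=2+(W-1)^2/W$. This equals $2$ if $u(S)=K$, and is at least $2+1/(2K^2)$ otherwise. Taking $\varepsilon=1/(5K^2)$ solves Subset Sum in time $\tilde O(n+K^{2\nu})$. By [1], SETH excludes time $K^{1-\delta}2^{o(n)}$ for every $\delta>0$.

(b) Assume $m\ge3$, and normalize $A_0=B_0=0$. If $|C_0|>4m$, the answer is immediate. Otherwise all entries have absolute value at most $6m$. Put $K=520m$, and create three types of items with data

$$(u,v)=(160m+i,\ A_i/2),\qquad(170m+j,\ B_j/2),\qquad(190m-k,\ -C_k/2).$$

Set $w=u/K$ and $q=w+v/K^2>0$. With $d=u(S)-K$ and $W=w(S)$,

$$K^2(F(S)-2)=d^2/W+v(S).$$

Unless $S$ consists of one item of each type, $|d|\ge4m$. In that case $|d|/W\ge2m$ and $|v(S)|\le3m|S|\le12mW$, so $F(S)\ge2$.

If $S$ consists of one item of each type, then $d=i+j-k$ and $W\le2$. Hence

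$$d^2/W+v(S)\ge\tfrac12(|d|+A_i+B_j-C_k)\ge\tfrac12(A_i+B_j-C_{i+j}),$$

with equality when $k=i+j$. So $\mathrm{OPT}\ge2$ if all the inequalities hold, and $\mathrm{OPT}\le2-1/(2K^2)$ otherwise. The choice $\varepsilon=1/(5K^2)$ distinguishes the two cases. ∎

## 7 Conclusions and Future Work

For independent fixed charges with bounded densities on $[0,1]$, the sensor placement problem can be solved exactly, with high probability, in near-linear expected time. This holds for all positive quadratic coefficients. In the worst case, the problem has a randomized approximation scheme whose dependence on $1/\varepsilon$ is sublinear. The results are asymptotic: the logarithmic factors are large, and we have not implemented the algorithms.

The main open question is whether the exponent $43/48$ can be reduced to $3/4$. It would also be of interest to remove the randomization, and to allow linear costs in $z$ or several equality constraints.
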